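# WHAT UNPAIRED DATA ARE WORTH: A SHARP SECOND-ORDER LOWER BOUND FOR RELATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Couplings are often fitted to a few aligned pairs and many unpaired observations. We determine how much the unpaired observations can improve the estimated relation. We consider bounded, correctly specified scores that are linear in a finite-dimensional parameter. The marginals are unrestricted laws on standard Borel spaces, and risk is squared error averaged over the parameter. With $b$ pairs and $\rho b$ unpaired observations per endpoint, we find the exact constant in the order-$b^{-2}$ locally minimax excess risk over an oracle that knows the marginals. As $b\to\infty$, the whole unpaired sample is worth at most $\Gamma\rho^2/(1+\rho)^2$ additional pairs, where $\Gamma$ is the largest odds ratio of the scores. This bound is sharp. On finite supports we also compute the risks of the Gibbs-mean estimators defined by calibrated likelihood, by its split-jackknife correction, and by a new objective that attains the lower bound. For $\rho<1+\sqrt2$, the split-corrected estimator is asymptotically worse than one that discards the unpaired data.

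## 1 INTRODUCTION

Observing two outcomes together usually costs more than observing them separately. Aligned examples in cross-domain prediction must be matched by someone, and paired policy evaluations must share their disturbances. A data collector therefore needs to know how many pairs an unpaired sample can replace.

Pair-Aligned Conditional Transport (PACT; Anonymous, 2027) uses unpaired observations to estimate the marginal constraints in a likelihood for the pairs. Its authors derive the order-$b^{-1}$ bias of this objective and cancel it with a split jackknife. They note that their analysis does not give estimation risk, and they propose finding uses of endpoint data that verifiably improve relation estimation. This raises the question we answer: what is the largest improvement that any method can obtain?

We compare every estimator with an oracle that knows both marginals. To second order, the usable part of the unpaired sample is a single Gaussian observation, namely the discrepancy between the paired and unpaired empirical marginals. Its covariance depends on the relation, but its information does not grow with the sample size. For bounded, correctly specified linear scores, our contributions are:

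1. **The exact value of unpaired observations.** We prove a second-order local minimax lower bound for all estimators, with a matching upper bound. The marginals need no smoothness or finite support (Theorem 2).
2. **A sharp ceiling in pairs.** We bound the information in the empirical marginals at every sample size (Theorem 1). For large $b$, it follows that $b+\lfloor\Gamma\rfloor+1$ pairs alone beat $b$ pairs with any amount of unpaired data (Corollary 1).
3. **The risk of calibrated objectives.** On finite supports we compute the second-order risks of the Gibbs means of PACT's two objectives, and we give an optimal objective (Theorem 3).

## 2 Related Work

**Conditioning on margins.** For a $2\times2$ table with random margins, Schervish et al. (2025) show that the share of information lost by conditioning tends to zero. He & Yan (2027, Proposition 3) obtain sharp bounds on that share. Theorem 1 shows that their constants hold on arbitrary spaces. Their argument also compares two observations at a time, using identities for binary outcomes; ours uses a change of measure under a transposition. These results do not include unpaired samples.

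**Dependence models and entropic transport.** Osius (2009) studies odds-ratio models with unspecified marginals. Sei & Yano (2024) establish orthogonality between dependence and marginal parameters, and consistency of the conditional likelihood that we use. Harchaoui et al. (2020, Theorem 4) give a second-order expansion, in probability, for Gibbs averages over matchings. Lemma 1 is a mean-square form of their expansion for bounded scores. We include a short proof because risk calculations need moments.

**Second-order efficiency.** Measuring a loss in additional observations is due to Hodges & Lehmann (1970). Amari (1985) develops higher-order efficiency with finite-dimensional nuisance parameters, and Dalalyan et al. (2006) treat a semiparametric shift model under smoothness constraints. Hahn et al. (2024) find that split-sample jackknives double a higher-order variance term, and Theorem 3 exhibits the same mechanism. Without unpaired data, our optimal objective is the modified profile likelihood of Barndorff-Nielsen (1983). We know of no earlier second-order risk bound for couplings under mixed paired and unpaired sampling.

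## 3 UNPAIRED OBSERVATIONS AND RELATION LEARNING

### 3.1 PRELIMINARY

**Couplings and observations.** Let $r=(p,q)$ be marginals on standard Borel spaces $\mathcal X,\mathcal Y$. A function is *additive* if it has the form $\alpha(x)+\beta(y)$. For a bounded measurable score $f$, the calibrated coupling $\mathcal C_r(f)$ is the unique coupling of $p,q$ whose density $\xi$ with respect to $p\otimes q$ makes $\log\xi-f$ additive. The largest odds ratio of $f$ is

$$\Gamma(f)=\sup_{x,x',y,y'}\exp\{f(x,y)+f(x',y')-f(x,y')-f(x',y)\}.$$

Except in Theorem 1, we make the following assumptions.

- The score is $f_\theta=f_0+\theta^\top F$, with $f_0$ and $F$ bounded and measurable.
- The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior.
- For $a\ne0$, the function $a^\top F$ is not $p\otimes q$-almost everywhere additive.

We observe $b$ independent pairs $\omega_i=(X_i,Y_i)\sim\mathcal C_r(f_\theta)$. Independently, we observe $u=\rho b$ draws from each of $p$ and $q$, where $\rho\in[0,\infty)$ is fixed. Put

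$$w=\frac{\rho}{1+\rho},\qquad \bar\Gamma=\max_{\theta\in\Theta}\Gamma(f_\theta),\qquad s=\nabla_\theta\log\xi_\theta,\qquad I=\mathbb E_\theta[ss^\top].$$

**Estimators and risk.** For a function $\ell$ on $\Theta$, let $\nu_\ell$ be the probability density proportional to $e^\ell$. Its mean $T[\ell]$ is the *Gibbs mean*. Define

$$\ell_r(\theta)=\sum_i\log\xi_\theta(\omega_i),\qquad m_\theta=\frac1{b!}\sum_{\sigma}\prod_i\xi_\theta(X_i,Y_{\sigma(i)}),\qquad \ell_{\rm c}=\ell_r-\log m,$$

where $\sigma$ ranges over permutations. Additive terms cancel in the conditional log-likelihood $\ell_{\rm c}$. Thus $T_{\rm c}=T[\ell_{\rm c}]$ uses the pairs alone, whereas the oracle $T_r=T[\ell_r]$ uses the true marginals.

Let $\mathrm{Risk}_b(T;r)=\mathbb E|T-\theta|^2$, with $\theta$ uniform on $\Theta$. The oracle is the posterior mean, so it minimizes this risk however many unpaired observations are available. The *regret* of $T$ is

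$$\mathrm{Reg}_b(T;r)=b^2\{\mathrm{Risk}_b(T;r)-\mathrm{Risk}_b(T_r;r)\}=b^2\,\mathbb E|T-T_r|^2. \tag{1}$$

### 3.2 Information in the empirical marginals

Let $\mathcal G$ be the $\sigma$-field of events invariant under separate permutations of the $X_i$ and the $Y_i$. It records the empirical marginals of the pairs and forgets the pairing.

**Theorem 1 (Finite-sample information bound).** *Let $f$ be any bounded score, $\Gamma=\Gamma(f)$, and $\omega_1,\dots,\omega_b\sim\mathcal C_r(f)$ be independent. Let $s\neq0$ be real and square integrable, with $\mathbb E[s\mid X]=\mathbb E[s\mid Y]=0$, and put $S=\sum_i s(\omega_i)$. For every $b\ge1$,*

$$\frac1{1+(b-1)\Gamma}\le\frac{\operatorname{Var}\mathbb E[S\mid\mathcal G]}{\operatorname{Var}S}\le\frac{\Gamma}{b-1+\Gamma}. \tag{2}$$

*For each $f$ and $b$, these bounds are the infimum and supremum over $r$ and $s$.*

In our model $\nabla\log m_\theta=\mathbb E_\theta[S\mid\mathcal G]$. The conditional likelihood therefore has Fisher information at least $(b-\bar\Gamma)I$, compared with $bI$ for the oracle. We next find how much of this gap unpaired data recover.

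### 3.3 Sampling structure and the second-order bound

Let $\mathbb H=L_0^2(p)\oplus L_0^2(q)$, where $L_0^2$ denotes centered functions. For $h\in\mathbb H$ write $h^\oplus=h_1(x)+h_2(y)$. Define self-adjoint operators by

$$\langle h,Kh\rangle=\mathbb E_\theta(h^\oplus)^2,\qquad O=K-\mathrm{Id},\qquad \dot K_j=\partial_{\theta_j}K,\qquad H_j=K^{-1}\dot K_jK^{-1}.$$

For $\rho>0$, multiply the discrepancy between the paired and unpaired empirical marginals by $\sqrt b$. Its covariance is $\Sigma=K+\rho^{-1}\mathrm{Id}=w^{-1}(\mathrm{Id}+wO)$. One centered Gaussian observation with this covariance has Fisher information

$$[J_\rho]_{jl}=\frac{w^2}{2}\operatorname{tr}\big[(\mathrm{Id}+wO)^{-1}\dot K_j(\mathrm{Id}+wO)^{-1}\dot K_l\big]. \tag{3}$$

Taking $w=0$ gives $J_0=0$, and taking $w=1$ defines $J_\infty$. For a matrix function $J(\theta)$, let $\mathcal V(J)$ be the average of $\operatorname{tr}(I^{-1}JI^{-1})$ over $\Theta$.

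An estimator that happens to guess $r$ can have zero regret, so a lower bound must let the marginals vary. For bounded $h\in\mathbb H$ and large $b$, put

$$r_h=\big((1+h_1/\sqrt b)\,p,\ (1+h_2/\sqrt b)\,q\big).$$

**Theorem 2 (Second-order local minimax regret).** *Under the assumptions of Section 3.1,*

$$\inf_{T}\ \sup_{h}\ \limsup_{b\to\infty}\ \mathrm{Reg}_b(T;r_h)=\mathcal V(J_\infty-J_\rho). \tag{4}$$

*The infimum is over all estimator sequences, which may depend on $r$ but not on $h$. It is approached by estimators that do not depend on $r$. For every $h$, the regret of $T_{\rm c}$ converges to $\mathcal V(J_\infty)$. Moreover,*

$$J_\rho\preceq w^2J_\infty\preceq w^2\,\Gamma(f_\theta)\,I, \tag{5}$$

*and no smaller function of $\rho$ and $\Gamma(f_\theta)$ bounds $J_\rho$ relative to $I$ in all models.*

### 3.4 From regret to a number of pairs

**Corollary 1 (Exchange between unpaired and paired data).** *Under the same assumptions, for every fixed integer $n\ge1$,*

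$$b^2\{\mathrm{Risk}_b(T_{\rm c};r)-\mathrm{Risk}_{b+n}(T_{\rm c};r)\}\to n\,\mathcal V(I).$$

*In the local minimax sense of (4), the unpaired sample is therefore worth*

$$\frac{\mathcal V(J_\rho)}{\mathcal V(I)}\le\bar\Gamma\Big(\frac{\rho}{1+\rho}\Big)^2\quad\text{pairs}. \tag{6}$$

*If $n>\bar\Gamma$ and $b$ is large enough, $T_{\rm c}$ with $b+n$ pairs has smaller risk than every estimator given $b$ pairs and the exact marginals.*

### 3.5 Risk of calibrated objectives

Now assume finite supports and positive marginals. Let $z$ and $v$ be the paired and unpaired marginal frequencies, with one category dropped at each endpoint. Put $\hat r=(1-w)z+wv$. The two objectives of Anonymous (2027) are

$$L_{b,u}=-\frac1b\sum_i\log[\mathcal C_{\hat r}(f_\theta)](\omega_i),\qquad L^{\rm JK}=2L_{b,u}-\tfrac12\big\{L^{(1)}_{b/2,u/2}+L^{(2)}_{b/2,u/2}\big\},$$

where the second uses two disjoint halves of the data.

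Let $\hat K_\theta$ be the covariance matrix of the retained category indicators under $\mathcal C_z(f_\theta)$. Let $\hat D$ be its block diagonal, and put $\hat\Sigma_\theta=\hat K_\theta+\hat D/\rho$. We propose

$$L^\star=L_{b,0}-\frac{\log\det\hat K_\theta}{2b}+\frac{\log\det\hat\Sigma_\theta}{2b}+\frac12(z-v)^\top\hat\Sigma_\theta^{-1}(z-v), \tag{7}$$

omitting the last two terms when $\rho=0$. This objective calibrates to the paired marginals only. Unpaired data enter through a Gaussian likelihood for $z-v$.

Each objective $L$ defines an estimator $T[-bL]$. If a category is absent from a sample or half sample, any value in $\Theta$ may be used instead. Define

$$[\mu_\rho]_j=\tfrac12\operatorname{tr}\big[H_j\{(1-w)\mathrm{Id}+(1-w^2)O\}\big],$$

$$[\Omega_\rho]_{jl}=(1-2w^2)[J_\infty]_{jl}+\frac{w^2}2\operatorname{tr}\big[H_j(\mathrm{Id}+wO)H_l(\mathrm{Id}+wO)\big]. \tag{8}$$

The vector $\mu_\rho$ is the gradient-bias coefficient $\nabla_\theta A_\rho$ of Anonymous (2027).

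**Theorem 3 (Regret of the three objectives).** *Under the assumptions of Section 3.1, on finite supports with positive marginals,*

$$\mathrm{Reg}_b(T[-bL];r)\longrightarrow\begin{cases}\mathcal V(\Omega_\rho+\mu_\rho\mu_\rho^\top),&L=L_{b,u},\\ 2\,\mathcal V(\Omega_\rho),&L=L^{\rm JK},\\ \mathcal V(J_\infty-J_\rho),&L=L^\star.\end{cases}$$

*The limits are the same along every $r_h$. Also $\Omega_\rho\succeq J_\infty-J_\rho$. For $\rho<1+\sqrt2$, the limiting regret of $L^{\rm JK}$ is strictly larger than that of the paired-only estimator $T_{\rm c}$.*

## 4 Results and Analysis in the Binary Model

Take uniform marginals on $\{-1,1\}$, $f_\theta=\theta xy$, and $\kappa=\tanh\theta$. Then $I=1-\kappa^2$. The operators $O$ and $\dot K$ share eigenvectors, with eigenvalues $\pm\kappa$ and $\pm(1-\kappa^2)$. Equation (3) gives

$$\frac{J_\rho}{I}=\frac{w^2(1-\kappa^2)(1+w^2\kappa^2)}{(1-w^2\kappa^2)^2}.$$

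At $\rho=1$ this is at most $1/4$. Asymptotically, adding $b$ observations of each endpoint is worth at most a quarter of one pair.

Table 1: Pairs lost relative to the oracle, evaluated from Theorem 3 as $\Theta$ shrinks to a point.

| $\kappa$ | Optimal, $\rho=0$ | Optimal, $\rho=1$ | Calibrated, $\rho=1$ | Split-corrected, $\rho=1$ |
|---|---|---|---|---|
| 0.25 | 1.13 | 0.89 | 0.91 | 1.82 |
| 0.50 | 1.67 | 1.44 | 1.71 | 3.41 |
| 0.70 | 2.92 | 2.74 | 4.85 | 9.60 |
| 0.85 | 6.21 | 6.09 | 28.64 | 51.53 |

Pooling the marginals is nearly optimal under weak dependence and harmful under strong dependence. For every $\rho\in(0,\infty)$, equation (8) gives $\Omega_\rho/J_\infty\to\infty$ as $\kappa\to1$. Since $\Omega_\rho$ is a variance, cancelling the objective bias does not remove this loss.

## 5 Conclusion

For bounded, correctly specified linear scores, unpaired observations asymptotically replace only a bounded number of pairs. That number is determined by one Gaussian Fisher information. On finite supports, objective (7) extracts all of it, whereas calibration to pooled marginals can cost far more than the unpaired data could contribute.

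# SUPPLEMENTARY MATERIALS

## A PROOFS

### A.1 Regularity and quadratic statistics

**Calibration.** Define $\xi$ at every point through the marginal equations $\int\xi(x,\cdot)\,dq=\int\xi(\cdot,y)\,dp=1$. It has the same cross-ratios as $e^f$. Integrating the cross-ratio inequalities over $(x',y')$ gives $\Gamma^{-1}\le\xi\le\Gamma$. Hence $\Gamma^{-1}\mathrm{Id}\preceq K\preceq2\,\mathrm{Id}$. Also, conditional expectation given one endpoint contracts the oscillation of a function of the other by the factor $1-\Gamma^{-1}$.

On bounded functions modulo constants, the linearized marginal equations are thus the identity plus a strict contraction. The implicit function theorem makes $\log\xi$ smooth, in supremum norm, in $\theta$ and in bounded perturbations of the marginal densities (compare Carlier & Laborde, 2020). The same contraction shows that the orthogonal projection $P$ onto additive functions in $L^2(\mathcal C_r(f))$ preserves boundedness. Differentiating the marginal equations gives

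$$s=F-PF,\qquad \langle h,\dot K_jh\rangle=2\,\mathbb E_\theta[s_jh_1h_2]. \tag{9}$$

Thus $I$ is continuous and positive definite. The operators $O$, $\dot K_j$ and $H_j$ are continuous in Hilbert–Schmidt (HS) norm.

**Partitions.** Fix nested finite partitions generating the $\sigma$-fields of $\mathcal X$ and $\mathcal Y$. Let $\mathbb H_k\subset\mathbb H$ be the step functions at level $k$. We use two standard facts. If a bounded self-adjoint operator is bounded below by a positive constant, the inverses of its compressions to $\mathbb H_k$ converge strongly to its inverse. Bounded strong convergence of self-adjoint operators becomes HS convergence after multiplication by an HS operator.

**U-statistics.** A symmetric kernel $t$ is *degenerate* if $\mathbb E[t(\omega_1,\omega_2)\mid\omega_1]=0$. Put $U(t)=(b-1)^{-1}\sum_{i<j}t(\omega_i,\omega_j)$. For degenerate $t$, this statistic is orthogonal to every function of a single pair, and

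$$\mathbb EU(t)^2=\frac{b}{2(b-1)}\mathbb Et^2,\qquad \mathbb EU(t)^4\le C\|t\|_\infty^4. \tag{10}$$

Both relations hold because a product has mean zero whenever some index occurs only once.

**Gaussian limits.** Let $Z_b(h)=b^{-1/2}\sum_ih^\oplus(\omega_i)$. Let $V_b(h)$ be $\sqrt b$ times the sum of the unpaired averages of $h_1$ and $h_2$, and put $W_b=Z_b-V_b$. Given $\theta$, the finite-dimensional limits $Z,V$ are independent centered Gaussian processes with covariances $K$ and $\rho^{-1}\mathrm{Id}$. Put $W=Z-V$. Terms involving $V$ or $W$ are omitted when $\rho=0$.

For a process $G$ with covariance $C_G$ and a symmetric finite-rank operator $B=\sum B_{kl}\,e_k\otimes e_l$, define

$$Q(B;G)=\tfrac12\Big\{\sum B_{kl}G(e_k)G(e_l)-\operatorname{tr}(BC_G)\Big\},\qquad Q_b(B)=U\Big(\sum B_{kl}\,e_k^\oplus\otimes e_l^\oplus\Big).$$

For centered Gaussian $G$, the variance of $Q(B;G)$ is $\frac12\operatorname{tr}(BC_GBC_G)$. This formula and (10) extend the Gaussian form and $Q_b$ to symmetric HS operators, continuously and uniformly in $b$.

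For $B$ supported on some $\mathbb H_k$, the law of large numbers gives $Q_b(B)=Q(B;Z_b)+o_{L^2}(1)$. By approximation, $Q_b(B)\Rightarrow Q(B;Z)$ for every such HS operator, jointly with $(Z_b,V_b)$. We write $Q_b(H)$ and $Q(H;Z)$ for the vectors formed from $H_1,\dots,H_d$.

### A.2 Proof of Theorem 1

The case $b=1$ is immediate, so let $b\ge2$. Write $I=\mathbb Es^2$ and $s^i=s(\omega_i)$, and define

$$R_{ij}=\frac{\xi(X_i,Y_j)\xi(X_j,Y_i)}{\xi(\omega_i)\xi(\omega_j)}\in[\Gamma^{-1},\Gamma],\qquad \tilde s_{ij}=s(X_i,Y_j)+s(X_j,Y_i),\qquad t_{ij}=R_{ij}\tilde s_{ij}.$$

If $\sigma_{ij}$ exchanges $Y_i$ and $Y_j$, a change of variables gives

$$\mathbb E[R_{ij}\,(\phi\circ\sigma_{ij})]=\mathbb E\phi \tag{11}$$

for every integrable $\phi$. Functions measurable with respect to $\mathcal G$ are invariant under $\sigma_{ij}$. Hence $\mathbb E[t_{ij}\mid\mathcal G]=\mathbb E[s^i+s^j\mid\mathcal G]$, and summing gives

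$$\mathbb E[U(t)\mid\mathcal G]=\mathbb E[S\mid\mathcal G]. \tag{12}$$

The kernel $t$ is degenerate, because both conditional means of $s$ vanish:

$$\mathbb E[t_{12}\mid\omega_1=(x,y)]=\frac1{\xi(x,y)}\iint\xi(x,y')\xi(x',y)\{s(x,y')+s(x',y)\}\,p(dx')\,q(dy')=0.$$

Equation (11) also gives $\mathbb E[R_{12}\tilde s_{12}^2]=2I$. Therefore $\mathbb Et_{12}^2\le2\Gamma I$ and $\mathbb E\tilde s_{12}^2\le2\Gamma I$.

**Upper bound.** By (12), every combination $\lambda S+(1-\lambda)U(t)$ has conditional mean $\mathbb E[S\mid\mathcal G]$. Its two terms are orthogonal, so

$$\operatorname{Var}\mathbb E[S\mid\mathcal G]\le\min_\lambda\Big\{\lambda^2bI+(1-\lambda)^2\frac{b\Gamma I}{b-1}\Big\}=\frac{b\Gamma I}{b-1+\Gamma}.$$

**Lower bound.** The function $\mathbb E[\tilde s_{12}\mid\omega_1]$ is additive. Let $\tilde s^\circ$ be the degenerate Hoeffding component of $\tilde s$, and put $g=S+\sum_{i<j}\tilde s^\circ_{ij}$. Then $g$ differs from $\sum_{i,j}s(X_i,Y_j)$ by the sample sum of an additive function. It is therefore $\mathcal G$-measurable. Furthermore,

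$$\mathbb E[gS]=bI,\qquad \mathbb Eg^2\le bI+b(b-1)\Gamma I.$$

Cauchy–Schwarz gives the lower bound.

**Sharpness.** We use the rare-cell limit of He & Yan (2027). Support the marginals on a $2\times2$ subtable with odds ratio $\gamma$, and give its first row and first column mass $\varepsilon\to0$. Let $s$ be the residual of the indicator of cell $(1,1)$. Then $I=(\sum_{ij}\pi_{ij}^{-1})^{-1}\sim\gamma\varepsilon^2$, where $\pi_{ij}$ are the cell probabilities.

The information remaining after conditioning is $\mathbb E\operatorname{Var}(N_{11}\mid\mathcal G)$, where $N_{11}$ is the cell count. Each rare category occurs exactly once with probability $\sim b(\gamma+b-1)\varepsilon^2$. On that event, $N_{11}$ is Bernoulli with mean $\gamma/(\gamma+b-1)$. All other events contribute $O(\varepsilon^3)$. The ratio in (2) thus tends to $\gamma/(\gamma+b-1)$. Let $\gamma$ approach $\Gamma$ or $\Gamma^{-1}$. ∎

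### A.3 The score of the empirical marginals

Put $M=\nabla\log m_\theta=\mathbb E_\theta[\sum_is(\omega_i)\mid\mathcal G]$.

**Lemma 1.** *The fourth moment of $M$ is bounded uniformly in $b$ and $\theta$, also along each $r_h$. For each $\theta$, $M=Q_b(H)+o_{L^2}(1)$. In particular, $\operatorname{Cov}_\theta M\to J_\infty$.*

*Proof.* The moment bound follows from (10) and (12). We claim that, for every square-integrable degenerate kernel $t'$,

$$\mathbb E[U(t')\mid\mathcal G]=U\big((P\otimes P)t'\big)+o_{L^2}(1). \tag{13}$$

By (10) and density, it suffices to take $t'=\phi\otimes\phi$ with $\phi$ bounded and centered. Write $\phi=\alpha+\beta$ with $\alpha=P\phi$, and let $S_\phi,S_\alpha,S_\beta$ be the sample sums. Then

$$U(\phi\otimes\phi)=\tfrac12(S_\phi^2/b-\mathbb E\phi^2)+o_{L^2}(1),$$

and likewise for $\alpha$. The sum $S_\alpha$ is $\mathcal G$-measurable. Let $t$ be the kernel of Appendix A.2 built from $\beta$. By (10) and (12), $\mathbb E[S_\alpha S_\beta\mid\mathcal G]/b\to0$ in $L^2$.

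Apply (11) to $(\beta^i+\beta^j)S_\beta$ times a bounded $\mathcal G$-measurable function, and sum over $i<j$. This gives

$$\mathbb E[S_\beta^2\mid\mathcal G]=\mathbb E\Big[U(t)S_\beta+\frac1{b-1}\sum_{i<j}t_{ij}(\tilde\beta_{ij}-\beta^i-\beta^j)\ \Big|\ \mathcal G\Big].$$

After division by $b$, the first term tends to zero in $L^2$. The second tends in $L^2$ to $\frac12\mathbb E[R_{12}\tilde\beta_{12}^2]=\mathbb E\beta^2$. Since $\mathbb E\phi^2=\mathbb E\alpha^2+\mathbb E\beta^2$, this proves (13).

Now let $t$ be built from $s_j$. By (11) and (9),

$$\mathbb E[t_{12}\,h^\oplus(\omega_1)h^\oplus(\omega_2)]=\mathbb E[(s_j^1+s_j^2)\,h^\oplus(X_1,Y_2)h^\oplus(X_2,Y_1)]=\langle h,\dot K_jh\rangle=\langle Kh,H_jKh\rangle.$$

These inner products identify $(P\otimes P)t$ as the kernel of $Q_b(H_j)$. Combine (12) and (13). ∎

### A.4 Expansion of Gibbs means

From here on, probabilities include the uniform draw of $\theta$, and $\vartheta$ denotes a running parameter. The constants $c,C>0$ do not depend on $b$.

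Suppose $-\nabla^2\ell\succeq\lambda\,\mathrm{Id}$ on the convex set $\Theta$, with $\lambda>0$. The transport and logarithmic Sobolev inequalities (Bobkov & Ledoux, 2000; Otto & Villani, 2000) state that, for $g\in C^1(\Theta)$,

$$\frac\lambda2\,\mathcal W_2^2(\nu_{\ell+g},\nu_\ell)\le\mathrm{KL}(\nu_{\ell+g}\|\nu_\ell)\le\frac1{2\lambda}\int|\nabla g|^2d\nu_{\ell+g},$$

where $\mathcal W_2$ is the Wasserstein distance. Consequently,

$$|T[\ell+g]-T[\ell]|^2\le\lambda^{-2}\int|\nabla g|^2\,d\nu_{\ell+g}. \tag{14}$$

**Lemma 2.** *The variables $b(T_r-T_{\rm c})$ are bounded in $L^4$, also when $r$ is replaced by $r_h$. If a random function $g$ satisfies $\sup_\Theta(|\nabla g|+\|\nabla^2g\|)=O_P(1)$, then*

$$b\,(T[\ell_r+g]-T_{\rm c})=I^{-1}\{Q_b(H)+\nabla g(\theta)\}+o_P(1). \tag{15}$$

*Proof.* **Curvature.** The matrix $-\nabla^2\ell_{\rm c}(\vartheta)$ is the covariance of $\sum_iF(X_i,Y_{\sigma(i)})$ under the Gibbs law on permutations. Group the indices into $\lfloor b/2\rfloor$ disjoint sets $\{i,j\}$ and condition on their unordered images. The orientations are then independent, each with odds in $[\bar\Gamma^{-1},\bar\Gamma]$. Reversing one orientation changes the sum, up to sign, by

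$$\delta_{ijkl}=F(X_i,Y_k)+F(X_j,Y_l)-F(X_i,Y_l)-F(X_j,Y_k),\qquad \{k,l\}=\sigma\{i,j\}.$$

Each ordered image $(k,l)$ with $k\ne l$ has probability at least $(\bar\Gamma b)^{-2}$. Indeed, two transpositions suffice to produce it, and the resulting map on permutations is at most $b^2$-to-one. Averaging the conditional variance bound over groupings gives

$$-\nabla^2\ell_{\rm c}(\vartheta)\succeq cb\cdot b^{-4}\sum_{i,j,k,l}\delta_{ijkl}\delta_{ijkl}^\top\qquad\text{for all }\vartheta\in\Theta.$$

The mean of the last average tends to $\int\delta\delta^\top d(p\otimes q)^{\otimes2}$. This is positive definite because no $a^\top F$ is additive. Changing one pair changes the average by $O(1/b)$. By the bounded differences inequality, $-\nabla^2\ell_{\rm c}\succeq cb\,\mathrm{Id}$ throughout $\Theta$ on an event $\mathcal E$ of probability at least $1-Ce^{-cb}$.

**Moments.** The posterior of $\theta$ is $\nu_{\ell_r}$. On $\mathcal E$, inequality (14) gives

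$$b^2|T_r-T_{\rm c}|^2\le C\,\mathbb E[|M|^2\mid\text{pairs}].$$

Lemma 1 and compactness of $\Theta$ yield the $L^4$ bound. All constants so far are uniform along $r_h$.

**Linear tilts.** The function $m_\vartheta$ is a probability density on $\mathcal G$ with respect to $(p\otimes q)^{\otimes b}$. By Theorem 1, $\int|\nabla\sqrt{m_\vartheta}|^2\le C$. Integrating along a segment shows that, for interior $\theta$ and fixed $\tau$,

$$\mathbb E_\theta\Big(\sqrt{m_{\theta+\tau/\sqrt b}/m_\theta}-1\Big)^2=O(1/b).$$

Hence $\ell_{\rm c}$ has the same local expansion as the smooth i.i.d. log-likelihood $\ell_r$:

$$\ell_{\rm c}(\theta+\tau/\sqrt b)-\ell_{\rm c}(\theta)=b^{-1/2}\tau^\top\sum_is(\omega_i)-\tfrac12\tau^\top I\tau+o_P(1).$$

Pointwise convergence in probability of concave functions is locally uniform (Pollard, 1991). Concavity also bounds the rescaled density by an exponentially decaying envelope, with probability arbitrarily close to one. Its moments therefore approach those of the corresponding Gaussian. A tilt $a^\top\vartheta$ with bounded $a$ vanishes on this scale.

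Thus $T_{\rm c}\to\theta$ in probability, and $b\operatorname{Cov}(\nu_{\ell_{\rm c}+a^\top\vartheta})\to I^{-1}$ in probability, uniformly over bounded $a$. The derivative of the mean with respect to $a$ is this covariance. Therefore

$$b\,(T[\ell_{\rm c}+a^\top\vartheta]-T_{\rm c})=I^{-1}a+o_P(1)\qquad\text{whenever }a=O_P(1). \tag{16}$$

**General tilts.** By Lemma 1 and Appendix A.1, $M$ is asymptotically within any prescribed $L^2$ distance of a quadratic polynomial in finitely many $Z_b(e_k)$, with coefficients continuous in $\theta$. Replacing $\theta$ by $T_{\rm c}$ in these coefficients changes the polynomial by $o_{L^2}(1)$ and makes it a function of the pairs. Hence $\hat M=\mathbb E[M\mid\text{pairs}]$ satisfies $\mathbb E|M-\hat M|^2\to0$.

Take $a=\hat M+\nabla g(T_{\rm c})$. Apply (14) with base $\ell_{\rm c}+a^\top\vartheta$, and use $\nu_{\ell_r+g}\le e^{\operatorname{osc}g}\nu_{\ell_r}$. On $\mathcal E$,

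$$b^2\big|T[\ell_r+g]-T[\ell_{\rm c}+a^\top\vartheta]\big|^2\le Ce^{\operatorname{osc}g}\Big\{\mathbb E[|M-\hat M|^2\mid\text{pairs}]+\sup_\Theta\|\nabla^2g\|^2\,\mathbb E[|\theta-T_{\rm c}|^2\mid\text{pairs}]\Big\}.$$

The right side is $o_P(1)$. Equation (16) and Lemma 1 complete the proof. ∎

### A.5 Proof of Theorem 2

**Local changes of the marginals.** Expand

$$\log\frac{d\,\mathcal C_{r_h}(f_\vartheta)}{d\,\mathcal C_r(f_\vartheta)}=b^{-1/2}\alpha_\vartheta+b^{-1}\beta_\vartheta+O(b^{-3/2}).$$

The expansion holds in supremum norm for every $\vartheta$-derivative, and $\alpha_\vartheta,\beta_\vartheta$ are additive. The marginal constraints give $\alpha_\vartheta=(K_\vartheta^{-1}h)^\oplus$. Normalization gives $\beta_\vartheta$ the mean $-\frac12\langle h,K_\vartheta^{-1}h\rangle$. Means of additive functions do not depend on the true $\theta$.

Let $g_h(\vartheta)$ be the sum of this log-ratio over the pairs, so that $T_{r_h}=T[\ell_r+g_h]$. Every $\vartheta$-derivative of $g_h$ has bounded second moment. By Sobolev embedding on a ball containing $\Theta$, $g_h$ meets the condition of Lemma 2. Under $r$, therefore,

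$$b(T_{r_h}-T_{\rm c})=I^{-1}\{Q_b(H)+\Delta_h(Z_b)\}+o_P(1),\qquad [\Delta_h(Z)]_j=-Z(H_jh)+\tfrac12\langle h,H_jh\rangle. \tag{17}$$

The log-likelihood ratio of all observations, for $r_h$ against $r$, converges jointly to

$$\Lambda_h=Z(K^{-1}h)+\rho V(h)-\tfrac12\langle h,(K^{-1}+\rho\,\mathrm{Id})h\rangle.$$

Weighting by $e^{\Lambda_h}$ shifts both $Z$ and $V$ by $\langle h,\cdot\rangle$. We write these shifts as $Z+h$ and $V+h$.

**Lower bound.** We may assume that the regret of $T$ at $h=0$ is bounded, since otherwise there is nothing to prove. Then $b(T-T_r)$ is tight. Along a subsequence it converges to some $\Xi$, jointly with $\theta$ and the coordinates of $Z_b,V_b$. By (17) and Fatou's lemma, every step function $h$ satisfies

$$\limsup_b\mathrm{Reg}_b(T;r_h)\ge\mathbb E\big[e^{\Lambda_h}\,|\Xi-I^{-1}\Delta_h(Z)|^2\big]. \tag{18}$$

Average the right side over $h\sim N(0,\lambda\,\mathrm{Id})$ on $\mathbb H_k$. Under the resulting joint law, the conditional density of $h$ given $(\theta,\Xi,Z,V)$ is proportional to the prior density times $e^{\Lambda_h}$. It is Gaussian, with some mean $\hat h$. Its covariance $\Psi$ is the inverse of the compression of $K^{-1}+(\rho+\lambda^{-1})\mathrm{Id}$ to $\mathbb H_k$.

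Given $\theta$, the variables $\chi=h-\hat h$ and $\zeta=Z-\hat h$ are independent and centered. Since $\zeta-\chi=Z-h$ has covariance $K$, the covariance of $\zeta$ is $K-\Psi$.

Fix $j$ and put $A=\sum_l[I^{-1}]_{jl}H_l$. Up to a function of $(\theta,Z,V)$, the $j$th coordinate of $I^{-1}\Delta_h(Z)$ equals $-\zeta(A\chi)+\frac12\langle\chi,A\chi\rangle$. Given $\theta$, its expected conditional variance is

$$\operatorname{tr}[A\Psi A(K-\Psi)]+\tfrac12\operatorname{tr}[(A\Psi)^2]=\tfrac12\operatorname{tr}[(AK)^2]-\tfrac12\operatorname{tr}[\{A(K-\Psi)\}^2]. \tag{19}$$

No choice of $\Xi_j$ has smaller mean squared error. Let $\lambda\to\infty$ and then $k\to\infty$. Then $K-\Psi$ converges strongly to

$$K-(K^{-1}+\rho\,\mathrm{Id})^{-1}=wK(\mathrm{Id}+wO)^{-1}K.$$

Hence (19) converges to $[I^{-1}(J_\infty-J_\rho)I^{-1}]_{jj}$. Summing over $j$ and applying Fatou's lemma in $\theta$ proves the lower bound in (4).

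**The paired-only estimator.** Under $r_h$, Le Cam's third lemma replaces $(Z,V)$ by $(Z+h,V+h)$ in the limit of (17). Expanding the quadratic form gives

$$Q(H;Z+h)+\Delta_h(Z+h)=Q(H;Z),$$

while $W$ is unchanged. With the $L^4$ bound of Lemma 2, this yields

$$\mathrm{Reg}_b(T_{\rm c};r_h)\to\mathbb E|I^{-1}Q(H;Z)|^2=\mathcal V(J_\infty).$$

This also proves (4) for $\rho=0$.

**Upper bound for $\rho>0$.** Fix $k$. Let $\phi$ list the indicators of the level-$k$ cells occupied by the pairs, dropping one cell at each endpoint. Let $\hat s$ be the least-squares residual of $F$ on $(1,\phi)$. From the pairs, compute:

- the averages $\hat I$ of $\hat s\hat s^\top$ and $\hat E_j$ of $\hat s_j\phi\phi^\top$;
- the matrix $\hat\Sigma$, equal to the sample covariance of $\phi$ plus $\rho^{-1}$ times its block diagonal.

Let $\hat W$ be $\sqrt b$ times the difference between the paired and unpaired averages of $\phi$. Set

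$$\hat G_j=\tfrac12\big\{\hat W^\top\hat\Sigma^{-1}\hat E_j\hat\Sigma^{-1}\hat W-\operatorname{tr}(\hat\Sigma^{-1}\hat E_j)\big\},\qquad T^{(k)}=\operatorname{proj}_\Theta\big(T_{\rm c}+b^{-1}\hat I^{-1}\hat G\big),$$

with no correction if a matrix is singular. This estimator does not use $r$.

Let $s^{(k)}$ be the population residual of the same regression, with covariance $I_k\succeq I$. Let $\Sigma_k$ be the compression of $\Sigma$ to $\mathbb H_k$. Let $E_j^{(k)}$ be the operator on $\mathbb H_k$ with quadratic form $2\,\mathbb E_\theta[s_j^{(k)}h_1h_2]$, and put $B_j^{(k)}=\Sigma_k^{-1}E_j^{(k)}\Sigma_k^{-1}$.

The sample matrices converge to coordinate representations of $I_k$, $E_j^{(k)}$ and $\Sigma_k$. By Hoeffding's inequality, outside an exponentially unlikely event all positive-mass cells are occupied and $|\hat I^{-1}\hat G|\le C(1+|\hat W|^2)$. The projection is inactive with probability tending to one. Hence $b(T^{(k)}-T_{\rm c})$ is bounded in $L^4$ under each $r_h$ and converges, jointly with (17), to $I_k^{-1}Q(B^{(k)};W)$. For every $h$,

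$$\mathrm{Reg}_b(T^{(k)};r_h)\to\mathbb E\big|I_k^{-1}Q(B^{(k)};W)-I^{-1}Q(H;Z)\big|^2. \tag{20}$$

As $k\to\infty$, $s^{(k)}\to s$ in $L^2$. Since $\xi$ is bounded, (9) gives $E_j^{(k)}\to\dot K_j$ in HS norm. Thus $I_k\to I$ and $B_j^{(k)}\to B_j:=\Sigma^{-1}\dot K_j\Sigma^{-1}$ in HS norm, with bounds uniform in $\theta$. Since $\operatorname{Cov}(W,Z)=K$, Gaussian fourth moments give, for each $\theta$,

$$\operatorname{Cov}Q(H;Z)=J_\infty,\qquad \operatorname{Cov}Q(B;W)=\operatorname{Cov}\big(Q(B;W),Q(H;Z)\big)=J_\rho. \tag{21}$$

By dominated convergence, the right side of (20) tends to $\mathcal V(J_\infty-J_\rho)$. This proves (4).

**Proof of (5).** Theorem 1 and Lemma 1 give

$$\Gamma(f_\theta)^{-1}I\preceq J_\infty\preceq\Gamma(f_\theta)\,I. \tag{22}$$

Fix a direction $a$ and put $\dot K=\sum_ja_j\dot K_j$. Conjugation by $(h_1,h_2)\mapsto(h_1,-h_2)$ reverses the signs of both $O$ and $\dot K$. In particular, the eigenvalues $\lambda_k$ of $O$ satisfy $|\lambda_k|\le1-\bar\Gamma^{-1}$. In an eigenbasis of $O$,

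$$a^\top J_\rho a=\frac{w^2}2\sum_{k,l}\frac{\dot K_{kl}^2}{(1+w\lambda_k)(1+w\lambda_l)}.$$

Each nonzero summand is log-convex in $w\in[-1,1]$, and the conjugation shows that the sum is even in $w$. The sum is therefore nondecreasing on $[0,1]$. Hence $J_\rho\preceq w^2J_\infty$.

For sharpness, take the rare-cell table of Appendix A.2 with $\gamma\ge1$, and let $F$ be the cell indicator. Then $O\to0$, and the off-diagonal entry of $\dot K$ is $I/\{\varepsilon(1-\varepsilon)\}$. Thus $J_\rho/I\sim w^2I/\varepsilon^2\to w^2\gamma$. Shrinking $\Theta$ shows that (6) is sharp as well. ∎

### A.6 Proof of Corollary 1

Let $T_r'$ be the oracle based on $b+n$ pairs. Apply Lemma 2 with $g(\vartheta)=\sum_{i>b}\log\xi_\vartheta(\omega_i)$ and with $g=0$. Subtracting gives

$$b(T_r'-T_r)=I^{-1}\sum_{i>b}s(\omega_i)+o_P(1).$$

These variables are bounded in $L^4$, by the moment argument of Lemma 2 with the posterior given all $b+n$ pairs. Since $T_r$ is a conditional expectation of $T_r'$, their risks differ by

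$$\mathbb E|T_r'-T_r|^2=b^{-2}\{n\,\mathcal V(I)+o(1)\}.$$

At both sample sizes, the risk of $T_{\rm c}$ exceeds the oracle risk by $b^{-2}\{\mathcal V(J_\infty)+o(1)\}$. The first assertion follows, and (5) gives (6). Finally, if $n>\bar\Gamma$, then

$$b^2\{\mathrm{Risk}_b(T_r;r)-\mathrm{Risk}_{b+n}(T_{\rm c};r)\}\to n\,\mathcal V(I)-\mathcal V(J_\infty)>0.\qquad∎$$

### A.7 Proof of Theorem 3

Here $\mathbb H$ is finite-dimensional, and we identify differences of marginals with its elements. We ignore terms that do not depend on $\vartheta$.

For positive marginals $r'$, the log-ratio of $\mathcal C_z(f_\vartheta)$ to $\mathcal C_{r'}(f_\vartheta)$ is additive. Its average over the pairs therefore equals its mean under $\mathcal C_z(f_\vartheta)$. Near $r$, this gives

$$\ell_z-\ell_{r'}=b\,\mathrm{KL}\big(\mathcal C_z(f_\vartheta)\,\|\,\mathcal C_{r'}(f_\vartheta)\big)=\frac b2\langle z-r',K_\vartheta^{-1}(z-r')\rangle+O\big(b(|z-r|+|r'-r|)^3\big). \tag{23}$$

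The last step is the expansion of KL divergence in the mean coordinates of an exponential family. By smoothness it also holds with two $\vartheta$-derivatives. For each of the three objectives, $g_L=-bL-\ell_r$ thus meets the condition of Lemma 2, and

$$b(T[-bL]-T_r)=I^{-1}\nabla g_L(\theta)+o_P(1). \tag{24}$$

**Moments.** Outside an exponentially unlikely event, all full-sample and half-sample marginals lie in a fixed positive neighborhood of $r$. There, $-\nabla^2\ell_z$ is $b$ times the information matrix at marginals $z$, so it is at least $cb\,\mathrm{Id}$. By (23), the gradients of $-bL-\ell_z$ and $\ell_r-\ell_z$ are bounded by a constant times one plus the sum of the squared normalized marginal fluctuations. Inequality (14) with base $\ell_z$ bounds the left side of (24) in $L^4$. It remains to find the limit law of $\nabla g_L(\theta)$.

**Calibrated likelihood.** Since $z-\hat r=w(z-v)$, equation (23) gives $\nabla g_L(\theta)\Rightarrow N$, where

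$$N_j=\tfrac12\{w^2\langle W,H_jW\rangle-\langle Z,H_jZ\rangle\}.$$

Using $w\Sigma=\mathrm{Id}+wO$ and $\operatorname{Cov}(W,Z)=K$, we obtain $\mathbb E_\theta N=-\mu_\rho$ and $\operatorname{Cov}_\theta N=\Omega_\rho$.

**Split correction.** Write $N=N(G,G)$, where $N(\cdot,\cdot)$ is symmetric bilinear and $G=(Z,V)$. The two halves give independent copies $G_1,G_2$, with $G=(G_1+G_2)/\sqrt2$. Since $\ell_r$ is the sum of its two halves, the limit is

$$2N(G,G)-N(G_1,G_1)-N(G_2,G_2)=2N(G_1,G_2).$$

This has mean zero and covariance $2\Omega_\rho$.

**Optimal objective.** Differentiating (7) and using (23) gives the limit $Q(B;W)-Q(H;Z)$. It is centered, and by (21) its covariance is $J_\infty-J_\rho$.

**Local alternatives.** Under $r_h$, the shift $(Z,V)\mapsto(Z+h,V+h)$ adds $\Delta_h(Z+h)$ to each of the three limits. For the split objective, each half shifts by $h/\sqrt2$, with the same effect. By (17), replacing $T_r$ with $T_{r_h}$ subtracts this quantity. The moment bounds are uniform along $r_h$, so the limiting regrets are unchanged.

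**Comparison.** Gaussian conditioning gives $Q(B;W)=\mathbb E_\theta[Q(H;Z)\mid W]$. Since $N+Q(H;Z)$ is a function of $W$, it follows that $\Omega_\rho\succeq J_\infty-J_\rho$. By (5),

$$2\,\mathcal V(\Omega_\rho)\ge2(1-w^2)\,\mathcal V(J_\infty).$$

By (22), $\mathcal V(J_\infty)>0$. The right side therefore exceeds $\mathcal V(J_\infty)$ when $w^2<1/2$, that is, when $\rho<1+\sqrt2$. ∎

## B Discussion and limitations

The results concern the relation parameter. Unpaired observations can still improve the marginals, and hence joint predictions, at first order.

Theorem 1 holds at every sample size. The risk results are asymptotic for a fixed, correctly specified model with bounded linear scores. The constant $\bar\Gamma$ can be very large at low temperature, in which case the exact expression (3) is more informative than the ceiling in (6).

Theorem 3 concerns Gibbs means of full-sample objectives. It does not give the risk of their minimizers or of neural models trained on minibatches. The estimator $T_{\rm c}$ involves a permanent, and we make no claim about its computational cost. Evaluating objective (7) requires one calibration and finite-dimensional linear algebra.
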